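# Typical Performance of Semidefinite Relaxation for Minimum Vertex Covers in the Replica Symmetric Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming (SDP) relaxation of the minimum vertex cover problem, given by the Lovász theta function, is studied on random graphs with an arbitrary degree distribution of finite mean. We work in the phase where the replica symmetric solution is strictly stable, and call a relaxation exact if its error is $o(N)$ with high probability. We prove that SDP is exact in a neighbourhood of every distribution in this phase for which the linear programming (LP) relaxation is exact. Thus, whenever a continuous family of ensembles meets its LP threshold inside this phase, SDP stays exact strictly beyond it. SDP can nevertheless fail inside the phase. Let a fraction $q$ of the vertices have degree $d$ and the others degree $D$, with $\ln d\ll\ln D\ll\sqrt d$. As $d\to\infty$, the LP threshold tends to $q=1/2$ and the SDP threshold is $q=(1+o(1))/\sqrt d$. The value predicted by belief propagation is correct on both sides of both thresholds.

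*Keywords:* average-case complexity, semidefinite relaxation, LP relaxation, warning propagation, random graphs

## 1. Introduction

An approximation method with a poor worst-case guarantee may return almost the true optimum on a random input. This good behaviour often ends at a threshold, and the positions of the thresholds allow different methods to be compared. The minimum vertex cover problem (min-VC) on Erdős–Rényi graphs is the standard example. Leaf removal [2, 3], belief propagation (BP) [5] and LP relaxation [6] all have their threshold at average degree $e$. The spin-glass theory places the transition from replica symmetry (RS) to replica symmetry breaking (RSB) at the same point [4].

Takabe and Hukushima [1] asked whether this coincidence persists for an arbitrary degree distribution. Using the cavity method, they classified ensembles by the order of the three thresholds. In one of their cases LP fails strictly before the RS–RSB transition. In the intermediate window BP still predicts the optimum, but LP no longer supplies a matching lower bound. They closed by pointing to SDP relaxation as a further subject for such analyses. The window raises two questions. Does a stronger convex relaxation certify the optimum beyond the LP threshold? If so, does it work up to the RS–RSB transition, as the proposed correspondence between replica symmetry and easiness [7] suggests?

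Earlier results on the theta function [8] do not decide these questions. Its worst-case ratio for min-VC is 2, the same as that of LP [9]. Its value has been estimated on homogeneous random graphs [10, 11, 12], where the window is absent. It is exact when a large solution is planted in a dense graph [13], and SDP thresholds for planted sparse problems have been computed by the cavity method [14]. To our knowledge, no degree distribution was known for which SDP is exact and LP is not.

We answer both questions. Throughout, degree distributions have finite mean, the RS solution is strictly stable, and exactness is meant up to $o(N)$.

- **The first answer is always yes** (Theorem 2). SDP is exact near every such distribution for which LP is exact. The two relaxations therefore never share a threshold inside the strictly stable phase.
- **The second answer is no in general** (Theorem 3). For ensembles with two large and widely separated degrees, SDP has a threshold of its own, which we locate with its sharp constant. Just before it, SDP is exact while LP is wrong by a factor close to 2.

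The mechanism behind Theorem 2 is as follows. Inside the stable phase, LP can improve on the optimum only by rearranging a macroscopic set of vertices. Near the LP threshold, an improving SDP solution would give nearly parallel vectors to such a set. The set necessarily spans many edges, and adjacent vertices must have orthogonal vectors.

Several tools are borrowed. We use the matching formula of [15], the interpolation bound of [16], hyperplane rounding [17], and the spectral bounds of [18, 19]. Comparing a random instance with a planted one is an idea of [20], and generating a graph together with its warning propagation fixed point appears in [21].

Section 2 defines the problem and its approximations. Section 3 gives criteria for the success and failure of SDP on an arbitrary graph. Section 4 introduces the ensembles. Section 5 analyses typical performance and derives the possible orders of the thresholds. Section 6 treats examples, and Section 7 summarizes. The Appendix proves the comparison with the planted ensemble.

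## 2. Vertex cover problem and its approximations

Let $G=(V,E)$ be a graph on $N$ vertices. Loops are ignored, and parallel edges are counted with multiplicity. Complements of vertex covers are independent sets, and it is convenient to state everything for the latter.

The optimal value of the integer programming (IP) problem is the independence number $\alpha(G)$. The LP relaxation is
$$\alpha^{\rm LP}(G)=\max\Big\{\sum_v y_v:\ y\in[0,1]^V,\ \ y_u+y_v\le1\ \ (uv\in E)\Big\}.$$
The SDP relaxation assigns a vector $\mathbf x_v$ to every vertex. With a fixed unit vector $\mathbf e$, it is
$$\vartheta(G)=\max\Big\{\sum_v|\mathbf x_v|^2:\ \ \mathbf e\cdot\mathbf x_v=|\mathbf x_v|^2,\ \ \mathbf x_u\cdot\mathbf x_v=0\ \ (uv\in E)\Big\}.\tag{1}$$
The corresponding cover ratios are $1-\alpha/N$, $1-\alpha^{\rm LP}/N$ and $1-\vartheta/N$.

An independent set gives a solution of (1) with $\mathbf x_v\in\{0,\mathbf e\}$. On an edge, $1-|\mathbf x_u|^2-|\mathbf x_v|^2=|\mathbf e-\mathbf x_u-\mathbf x_v|^2\ge0$. Hence
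$$\alpha\le\vartheta\le\alpha^{\rm LP}.$$
Each of the three values changes by at most 1 when an edge or an isolated vertex is added. For an edge, set the variable at one endpoint to zero.

We use BP in its zero-temperature form, warning propagation [5]. Every half-edge $h$ carries an incoming bit $b_h$, and is called *marked* if $b_h=1$. Its outgoing bit $a_h$ is 1 if no other half-edge of its vertex is marked, and is 0 otherwise. One iteration replaces $b_h$ by $a_{h'}$, where $h'$ is the other half of the edge. An edge is *consistent* if neither of its bits changes.

Let $I$, $M$ and $O$ be the sets of vertices with no mark, one mark, and at least two marks. If all edges are consistent, then

> every neighbour of a vertex of $I$ lies in $O$, and $M$ has a perfect matching.

We call any partition $(I,M,O)$ with these two properties a *frame*. The BP estimate of $\alpha$ is $|I|+|M|/2$.

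## 3. Relation of LP and SDP for an arbitrary graph

Fix a frame. For $U\subset O$, let $\Gamma(U)$ be its set of neighbours in $I$, and let $\mathrm{in}(U)$ be the number of edges inside $U$. Define the *surplus*
$$\sigma(U)=|\Gamma(U)|-|U|.$$
This function is submodular. Put $y=1/2$ on $U\cup\Gamma(U)\cup M$, $y=1$ on the rest of $I$, and $y=0$ elsewhere. This is feasible for LP, so
$$\alpha^{\rm LP}\ge |I|+\tfrac12|M|-\tfrac12\sigma(U).\tag{2}$$
Every set of negative surplus therefore pushes LP above the BP estimate.

For SDP, take optimal vectors in (1). Put $\mathbf z_v=\mathbf x_v$ on $O$ and $\mathbf z_u=\mathbf e-\mathbf x_u$ on $I$, and let $w=|\mathbf z|^2\in[0,1]$. An edge between $u\in I$ and $v\in O$ satisfies
$$\mathbf z_u\cdot\mathbf z_v=w_v\le w_u,\tag{3}$$
and adjacent vertices of $O$ have orthogonal vectors. Since $M$ has a perfect matching,
$$\vartheta\le|I|+\tfrac12|M|+\sum_{v\in O}w_v-\sum_{u\in I}w_u.\tag{4}$$

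The next theorem shows that SDP tolerates a negative surplus of linear size. Its important feature is that $\eta$ does not appear in the conclusion.

**Theorem 1.** *For $\kappa,\varepsilon\in(0,1)$ and $A\ge1$ there is $\eta>0$ with the following property. Let $0<\gamma\le\eta$ and $N>0$. Suppose that a graph with a frame has at most $AN$ edges, that $\sum_{u\in I}\deg(u)^2\le AN$, and that every $U\subset O$ satisfies*

*(a) $\sigma(U)\ge-\eta N$;*

*(b) $\sigma(U)\ge\kappa|U|^2/N-\gamma N$ if $|U|\le\kappa N$;*

*(c) $\sigma(U)+\mathrm{in}(U)\ge\varepsilon N$ if $|U|>\kappa N$.*

*Then $\vartheta\le|I|+|M|/2+\gamma N$.*

*Proof.* Fix an integer $r$ with $3A2^{-r}<\varepsilon/2$, and put $\beta=\sqrt\eta$. We write $o_\eta(1)$ for bounds that depend only on $\kappa,\varepsilon,A,\eta$ and tend to zero with $\eta$. Suppose that the conclusion fails.

*Step 1: two close levels.* For $\tau\ge0$ put
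$$U_\tau=\{v\in O:w_v>\tau\},\qquad T_\tau=\{u\in I:w_u>\tau\},\qquad \ell(\tau)=|T_\tau|-|U_\tau|.$$
By (3), $\Gamma(U_\tau)\subset T_\tau$, so $\ell(\tau)\ge\sigma(U_\tau)$. By (4), $\int_0^\infty\ell<-\gamma N$. Also $\ell(\tau)=0$ for $\tau\ge1$.

Let $\tau_*=\inf\{\tau\ge0:|U_\tau|\le\kappa N\}$. Then $\ell\ge-\eta N$ below $\tau_*$ by (a), and $\ell\ge-\gamma N$ above $\tau_*$ by (b). It follows that $\tau_*>0$ and
$$\int_0^\infty\max(\ell,0)\,d\tau<\eta\tau_*N.$$
Hence there are levels
$$(1-\beta)\tau_*<\tau_1<\tau_*<\tau_2<(1+\beta)\tau_*$$
with $\ell(\tau_1),\ell(\tau_2)\le\beta N$.

We have $|U_{\tau_1}|>\kappa N$. By (b), $|U_{\tau_2}|\le(2\beta/\kappa)^{1/2}N$, and so $|T_{\tau_2}|=o_\eta(1)N$. By the Cauchy–Schwarz inequality, only $o_\eta(1)N$ edges meet $T_{\tau_2}$.

*Step 2: cutting by hyperplanes.* Consider an edge from $v\in U_{\tau_1}$ to $u\in I\setminus T_{\tau_2}$. By (3), the angle between $\mathbf z_u$ and $\mathbf z_v$ is acute, and its squared sine is $1-w_v/w_u\le2\beta$. A uniformly random hyperplane through the origin therefore separates the two vectors with probability at most $\sqrt\beta$. It separates the ends of an edge inside $U_{\tau_1}$ with probability $1/2$.

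Take $r$ independent hyperplanes. By Markov's inequality, some outcome separates at most $3Ar\sqrt\beta N$ edges of the first kind and leaves at most $3A2^{-r}N$ edges of the second kind unseparated.

Delete from $U_{\tau_1}$ every vertex with a neighbour in $T_{\tau_2}$ or with a separated edge to $I$. The remaining set $U'$ satisfies
$$|U'|\ge(\kappa-o_\eta(1))N,\qquad\sigma(U')\le o_\eta(1)N.$$

*Step 3: the largest cell.* The hyperplanes divide $U'$ into at most $2^r$ cells. Different cells have disjoint neighbourhoods in $I$. If $U$ is the largest cell, then (a) gives
$$\sigma(U)=\sigma(U')-\sigma(U'\setminus U)\le o_\eta(1)N.$$
Since $|U|\ge2^{-r}(\kappa-o_\eta(1))N$, condition (b) forces $|U|>\kappa N$ when $\eta$ is small. But $\mathrm{in}(U)<\varepsilon N/2$, so (c) fails when $\eta$ is small. ∎

In the other direction, SDP has a local way to fail.

**Lemma 1.** *Let $J$ be an independent set, and let $m_v$ be the number of distinct neighbours of $v$ in $J$. Let $t$ be the number of edges that lie in triangles. For every $s\in(0,1)$,*
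$$\vartheta\ge|J|+s\Big(\sum_{v:\,m_v\ge1}\frac1{m_v}-|J|\Big)-s^2(|V|+2|E|)-2st.$$

*Proof.* Arbitrary vectors $\mathbf x_v$ satisfy
$$\vartheta\ge\sum_v\big(2\,\mathbf e\cdot\mathbf x_v-|\mathbf x_v|^2\big)-2\sum_{uv\in E}|\mathbf x_u\cdot\mathbf x_v|.\tag{5}$$
To see this, make each adjacent pair orthogonal by using one new coordinate, which adds $|\mathbf x_u\cdot\mathbf x_v|$ to both squared norms. Then replace each resulting vector $\mathbf x$ by the projection of $\mathbf e$ on its span. The projections are feasible in (1), and each has squared norm at least $2\,\mathbf e\cdot\mathbf x-|\mathbf x|^2$.

Take orthonormal vectors $\boldsymbol\xi_u\perp\mathbf e$ for $u\in J$, and put
$$\mathbf x_u=(1-s)\mathbf e-\sqrt s\,\boldsymbol\xi_u\quad(u\in J),\qquad 
\mathbf x_v=\frac1{m_v}\Big(s\,\mathbf e+\sqrt s\sum_{u\in J,\,u\sim v}\boldsymbol\xi_u\Big)\quad(m_v\ge1).$$
All other vectors are zero. The vertex terms in (5) are $1-s-s^2$ and at least $s/m_v-s^2$, respectively. The inner product on an edge has modulus at most $s^2$, or at most $s^2+s$ if the edge lies in a triangle. ∎

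## 4. Randomized min-VC and typical performance

Let $p=(p_k)_{k\ge0}$ be a degree distribution with mean $c\in(0,\infty)$. Take degree sequences whose empirical distributions converge to $p$ and whose means converge to $c$. The configuration model $G_N$ is obtained by matching the half-edges uniformly at random. It converges locally, in probability, to the Galton–Watson tree associated with $p$ [22].

Distances between degree distributions are measured by $\sum_k(k+1)|p_k-p_k'|$. "With high probability" (w.h.p.) always refers to $N\to\infty$ at fixed $p$. We say that **SDP is exact** for $p$ if
$$\frac{\vartheta(G_N)-\alpha(G_N)}N\to0\quad\text{in probability},$$
and similarly for LP. If LP is exact, so is SDP.

Put
$$\phi(t)=\sum_kp_kt^k,\qquad g(t)=\phi'(t)/c.$$
Let $X\in(0,1]$ be the unique solution of $X=g(1-X)$. We call $p$ **stable** if
$$\Lambda:=g'(1-X)<1.$$
This is the strict form of the linear stability condition of [1]. Both $X$ and $\Lambda$ are continuous in $p$. The RS prediction for $\alpha/N$ is
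$$a(p)=\phi(1-X)+\frac c2X^2.$$
For Poisson degrees, stability means $c<e$.

The typical LP value follows from a known result. Define
$$F(t)=ct\,g(1-t)+\phi(1-t)+\phi\big(1-g(1-t)\big)-1.$$
Bordenave, Lelarge and Salez [15, Theorems 1 and 2] proved that the matching number divided by $N$ tends to $(1-\max_{[0,1]}F)/2$.

By duality, $N-\alpha^{\rm LP}$ is the fractional matching number. Some optimal fractional matching is supported on disjoint edges and odd cycles, and $G_N$ contains only $o(N)$ disjoint cycles. The two matching numbers therefore differ by $o(N)$, and
$$\frac{\alpha^{\rm LP}(G_N)}N\to\frac{1+\max F}2.\tag{6}$$
Direct calculation gives
$$a(p)=\frac{1+F(X)}2,\qquad F'(t)=c\,g'(1-t)\big[g(1-g(1-t))-t\big]\quad(t>0).\tag{7}$$

## 5. Typical performance analyses

### 5.1. BP and LP

We first replace $G_N$ by a graph that comes with a frame. If half-edges are marked independently with probability $X$, the density of vertices of degree $k$ with $j$ marks is
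$$\pi_{kj}=p_k\binom kjX^j(1-X)^{k-j}.$$
The half-edges fall into four classes.

| $(a_h,b_h)$ | Half-edges | Number divided by $N$ |
|---|---|---|
| $(1,0)$ | all those of $I$ | $cX(1-X)$ |
| $(0,1)$ | marked ones of $O$ | $cX(1-X)$ |
| $(1,1)$ | marked ones of $M$ | $cX^2$ |
| $(0,0)$ | unmarked ones of $M\cup O$ | $c(1-X)^2$ |

Take $\lfloor N\pi_{kj}\rfloor$ vertices of each type $(k,j)$. Add $o(N)$ vertices of types $(3,2)$, $(2,2)$, $(1,1)$ and $(1,0)$, so that the first two classes have equal size and the last two have even size. Join the first two classes by a uniform bijection. Independently, match each of the last two classes uniformly within itself.

The result is the *planted graph* $G_N^*$. All its edges are consistent, and $|I|+|M|/2=a(p)N+o(N)$. We write $\mathcal B$ for its bipartite subgraph between $I$ and $O$.

**Lemma 2.** *Let $p$ be stable, and let $f$ be $\alpha$, $\alpha^{\rm LP}$ or $\vartheta$. Then both $f(G_N)$ and $f(G_N^*)$ equal $\mathbb Ef(G_N^*)+o(N)$ w.h.p.*

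The proof is in the Appendix. The next proposition supplies the reference value against which the relaxations are measured.

**Proposition 1.** *If $p$ is stable, then $\alpha(G_N)/N\to a(p)$ in probability. LP is exact for such a $p$ if and only if $F(X)=\max F$.*

*Proof.* For the lower bound we work in $G_N^*$. A *step* from $v\in M$ follows an unmarked edge to a vertex of $M$, and then moves to that vertex's partner in the perfect matching.

The number of unmarked half-edges of $M$ is $cX(1-X)\Lambda N+o(N)$. If $X<1$, a uniform vertex of $M$ thus has $(1-X)\Lambda/X$ of them on average, and each leads to $M$ with probability $X\Lambda/(1-X)$. In the local limit the steps form a branching process of mean $\Lambda^2<1$. If $X=1$ there are no steps in the limit.

Let the *height* of $v$ be the supremum of the number of consecutive steps from $v$. All but $o(N)$ heights are finite. From every matched pair with finite heights, choose a vertex of smaller or equal height. If two chosen vertices were adjacent, each would be higher than the partner of the other. Each would then be higher than the other, which is impossible. Together with $I$, the chosen vertices form an independent set
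$$J\subset I\cup M,\qquad|J|=a(p)N+o(N).\tag{8}$$

For the upper bound we use [16, Theorem 1], specialized to the hard-core model as in Section 3.1 there. For bounded degrees, $\lambda>1$ and i.i.d. $r_i\in(0,1)$, it gives
$$\limsup_N\frac{\mathbb E\alpha(G_N)}N\,\ln\lambda\le\sum_kp_k\,\mathbb E\ln\Big(1+\lambda\prod_{i=1}^k(1-r_i)\Big)-\frac c2\,\mathbb E\ln(1-r_1r_2).$$
Let $r_i=1-1/\lambda$ with probability $t$, and $r_i=1/\lambda$ otherwise. As $\lambda\to\infty$ we obtain the bound $\phi(1-t)+ct^2/2$ for every $t\in[0,1]$.

For unbounded degrees, split every vertex of degree above $\Delta$ into leaves. This changes $\alpha$ by at most a constant times the total degree of the split vertices, so the bound survives as $\Delta\to\infty$. Taking $t=X$ and using Lemma 2 proves the first assertion. The second follows from (6) and (7). ∎

### 5.2. SDP

**Theorem 2.** *Let $p$ be a stable degree distribution of finite positive mean for which LP is exact. Then SDP is exact for every degree distribution in some neighbourhood of $p$.*

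We verify the hypotheses of Theorem 1 in the planted graph. Small sets are controlled by stability alone.

**Lemma 3.** *Let $p$ be stable, with $p_k>0$ for some $k\ge3$. Let $B\ge2$ be an upper bound for the three numbers*
$$\frac1{1-\Lambda},\qquad\Big(\sum_{k}\sum_{j\ge3}j\pi_{kj}\Big)^{-1},\qquad\sum_kk^{10}\pi_{k0}.$$
*Put $\kappa=B^{-C}$, where $C$ is a sufficiently large absolute constant. Then w.h.p. in $G_N^*$,*
$$\sigma(U)\ge\kappa|U|^2/N-o(N)\qquad\text{for all }U\subset O\text{ with }|U|\le\kappa N.$$

*Proof.* Let $O_2$ be the set of vertices with exactly two marks. Regard each of them as an edge joining its two neighbours in $I$. Call the components of this graph on $I$ *blocks*. The *volume* of a block is the sum of the degrees of its vertices in $\mathcal B$.

*Blocks are small.* A vertex of $I$ entered through one half-edge has $(1-X)\Lambda/X$ further half-edges on average. Each leads to $O_2$ with probability
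$$\frac{2\sum_k\pi_{k2}}{cX(1-X)}=\frac{X\Lambda}{1-X}.$$
The exploration of a block is therefore, in the local limit, a branching process of mean $\Lambda^2$.

Its volume $Y$ satisfies $Y=k+Y_1+\dots+Y_\xi$. Here $k$ is the size-biased degree of a vertex of $I$, $\xi<k$, $\mathbb E\xi=\Lambda^2$, and the $Y_i$ are independent copies of $Y$. Expanding the $i$th power, first at finite depth, gives
$$(1-\Lambda^2)\,\mathbb EY^i\le\mathbb E(2k)^i\,\big(\mathbb EY^{i-1}\big)^i.$$
Since $\mathbb Ek^9\le B^2$, induction yields $\mathbb EY^9\le B^{O(1)}$.

The volume of the block of a uniform half-edge is dominated by the sum of two copies of $Y$. Call a block *regular* if it is a tree whose volume is below a cutoff, and let the cutoff grow sufficiently slowly with $N$. By local convergence, w.h.p. the other blocks have total volume $o(N)$, and
$$\sum_{\text{regular blocks}}(\text{volume})^{10}\le KN,\qquad K=B^{O(1)}.\tag{9}$$

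*Vertices with three or more marks meet many blocks.* Condition on the edges of $\mathcal B$ at $O_2$. The other marked half-edges of $O$ number at least $N/(2B)$, and they are matched uniformly with the remaining half-edges of $I$. By (9) and Hölder's inequality, any $t$ regular blocks have total volume at most $t^{0.9}(KN)^{0.1}$.

Consider the event that some $s$ vertices of $O\setminus O_2$ have all their marked edges in at most $3s/2$ regular blocks. Its probability is at most
$$\Big[B^{O(1)}\,\frac Ns\,\Big(\frac Ns\Big)^{3/2}\Big(\frac sN\Big)^{2.7}\Big]^s=\Big[B^{O(1)}\Big(\frac sN\Big)^{0.2}\Big]^s.$$
For large $C$, the sum over $1\le s\le\kappa N$ tends to zero.

*Counting the surplus.* Let $|U|\le\kappa N$. Remove the $o(N)$ vertices of $U$ adjacent to blocks that are not regular, and call the rest $U'$. Suppose that $\Gamma(U')$ meets $t$ blocks, and put $s=|U'\setminus O_2|$. We have just shown that $t\ge3s/2$.

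In each of these blocks, the vertices of $U'\cap O_2$ are the edges of a forest on the vertices of $\Gamma(U')$. Hence $\sigma(U')\ge t-s\ge t/3$. Moreover, $|U'|$ is at most the total volume of the $t$ blocks, which is at most $\sqrt{tKN}$ by (9). Therefore $\sigma(U)\ge|U|^2/(3KN)-o(N)$. ∎

Large sets can have almost zero surplus, and this is what happens at an LP threshold. We show that they then span many edges.

**Lemma 4.** *Let $p$ be as in Lemma 3, and suppose that LP is exact for $p$. For every $\kappa>0$ there is $\varepsilon>0$ such that w.h.p. in $G_N^*$,*
$$\sigma(U)+\mathrm{in}(U)\ge\varepsilon N\qquad\text{for all }U\subset O\text{ with }|U|\ge\kappa N.$$

*Proof.* We may decrease $\kappa$ so that the inequality of Lemma 3 applies. Call $U\subset O$ *large* if $|U|\ge\kappa N$, and *$\varepsilon$-tight* if $\sigma(U)\le\varepsilon N$.

By Lemma 2, Proposition 1 and (2), all surpluses are at least $-o(N)$. Submodularity then gives
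$$\sigma(U\cap U')\le\sigma(U)+\sigma(U')+o(N).\tag{10}$$

*Step 1: tight sets contain vertices that can have unmarked half-edges.* Let $\Delta\in[3,\infty]$ be the supremum of the support of $p$. We claim that there are $\varepsilon_1>0$ and an integer $j_0<\Delta$ such that w.h.p. every large $\varepsilon_1$-tight set contains at least $\varepsilon_1N$ vertices with at most $j_0$ marks.

If $\Delta=\infty$, choose $j_0$ so that fewer than $\kappa N/2$ vertices have more marks.

If $\Delta<\infty$, take $j_0=\Delta-1$. A counterexample contains a set $S$ of $s\ge(\kappa-\varepsilon_1)N$ vertices with $\Delta$ marks each, such that $|\Gamma(S)|\le s+2\varepsilon_1N$. All degrees are at most $\Delta$. Counting edges shows that $|\Gamma(S)|\ge s$, and that at most $2\Delta\varepsilon_1N$ vertices of $\Gamma(S)$ have degree below $\Delta$.

Let $m$ be the number of edges of $\mathcal B$, and put $y=\Delta s/m$. Then $y$ is bounded away from 0. It is also bounded away from 1, because a positive fraction of the edges end in $O_2$. Each side of $\mathcal B$ has at most $m/\Delta$ vertices of degree $\Delta$. With $H$ the binary entropy, the number of choices for the two sets is therefore at most
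$$\exp\big(2(m/\Delta)H(y)+o_{\varepsilon_1}(1)N\big).$$
For a fixed choice, $\Delta s$ given half-edges must be matched into a given set of at most $\Delta s+2\Delta\varepsilon_1N$ half-edges. This has probability at most
$$\exp\big(-mH(y)+o_{\varepsilon_1}(1)N\big).$$
Since $\Delta\ge3$, the claim follows for small $\varepsilon_1$.

*Step 2: a bounded family of sets.* Fix $\delta\in(0,1)$. We claim that for small $\varepsilon$ there is a family $\mathcal F$, determined by $\mathcal B$, with these properties:

- it consists of at most $\lceil2/\kappa\rceil$ large $\delta$-tight sets;
- every large $\varepsilon$-tight set $U$ satisfies $|Q\setminus U|\le\delta N$ for some $Q\in\mathcal F$.

Start with any large $\varepsilon$-tight set $Q$. If an $\varepsilon$-tight set $U$ has $Q\cap U$ large and $|Q\setminus U|>\delta N$, replace $Q$ by $Q\cap U$. This stops within $2/\delta$ steps, and then $\sigma(Q)\le4\varepsilon N/\delta$ by (10).

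For the final $Q$ and any $\varepsilon$-tight $U$, either $|Q\setminus U|\le\delta N$ or $Q\cap U$ is not large. In the second case, (10) and Lemma 3 give $|Q\cap U|\le(6\varepsilon/(\delta\kappa))^{1/2}N$. Choose $\varepsilon$ so that this is at most $\kappa^2N/10$, and so that $4\varepsilon/\delta\le\delta$.

Put $Q$ into $\mathcal F$. If some large $\varepsilon$-tight set still violates the second property, repeat the construction starting from it. The new member meets each earlier member in at most $\kappa^2N/10$ vertices. There cannot be $\lceil2/\kappa\rceil$ such members, since their union would have more than $3N/2$ vertices. This proves the claim.

*Step 3: the edges inside $O$.* Condition on $\mathcal B$, and take $\delta\le\varepsilon_1$. The numbers of unmarked half-edges may be assigned uniformly at random among the vertices of $O$ with the same number of marks. This does not change the law of $G_N^*$ up to isomorphism.

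For each $j\le j_0$, a positive fraction of the vertices with $j$ marks have an unmarked half-edge, because $j_0<\Delta$ and $0<X<1$. By Step 1, w.h.p. each of the boundedly many $Q\in\mathcal F$ receives at least $\varepsilon_2N$ unmarked half-edges.

The class $(0,0)$ is matched uniformly and independently of $\mathcal B$. Hence w.h.p. $\mathrm{in}(Q)\ge\varepsilon_3N$ for all $Q\in\mathcal F$. Loops contribute $o(N)$, since the maximum degree is $o(N)$. The constants $\varepsilon_2,\varepsilon_3>0$ do not depend on $\delta$.

Because $p$ has finite mean, we can choose $\delta$ so small that any $\delta N$ vertices have total degree at most $\varepsilon_3N/2$. Every large $\varepsilon$-tight set then spans at least $\varepsilon_3N/2$ edges. Replacing $\varepsilon$ by $\min(\varepsilon,\varepsilon_3/3)$ proves the lemma. ∎

*Proof of Theorem 2.* Suppose first that $p$ is supported on $\{0,1,2\}$. Then $g(1-g(1-t))-t$ is affine, with slope $\Lambda^2-1<0$. For $p'$ near $p$, the corresponding function is strictly decreasing near $X$ and keeps its sign elsewhere. By (7), the function $F$ of $p'$ is maximal at the fixed point of $p'$. So LP, and hence SDP, is exact for $p'$.

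Now suppose that $p_k>0$ for some $k\ge3$. In a neighbourhood of $p$ all distributions are stable, and a single $B$ works in Lemma 3. This gives a single $\kappa$. The bounds on edges and degrees in Theorem 1 hold there with a single $A$. Apply Lemma 4 to $p$ with $\kappa/2$, and call the resulting constant $2\varepsilon$. Let $\eta$ be given by Theorem 1.

As $p'\to p$, the type densities satisfy $\sum_{k,j}(k+1)|\pi'_{kj}-\pi_{kj}|\to0$. By fact (F1) of the Appendix, the two planted graphs can be coupled, with their frames, so that they differ in an arbitrarily small multiple of $N$ vertices and edges.

For $p$, all surpluses are at least $-o(N)$ and Lemma 4 holds. Hence, for $p'$ close enough to $p$, conditions (a) and (c) hold w.h.p. Condition (b) holds w.h.p. for every fixed $\gamma>0$, by Lemma 3 applied to $p'$ itself.

Theorem 1 now gives $\vartheta(G_N^*)\le a(p')N+o(N)$ for $p'$. Lemma 2 and Proposition 1 finish the proof. ∎

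### 5.3. Order of the thresholds: possible scenarios

Let $p(c)$, for $c_0\le c<c^{\rm IP}$, be a continuous family of stable distributions, with LP exact at $c_0$. As in [1], $c^{\rm IP}$ denotes the end of the stable interval. Let $c^{\rm LP}$ be the supremum of those $c<c^{\rm IP}$ for which LP is exact on all of $[c_0,c]$, and define $c^{\rm SDP}$ in the same way. Both thresholds are thus measured within the stable interval, and
$$c^{\rm LP}\le c^{\rm SDP}\le c^{\rm IP}.$$

**Corollary 1.** *If $c^{\rm LP}<c^{\rm IP}$, then $c^{\rm LP}<c^{\rm SDP}$.*

*Proof.* The difference $\max F-F(X)$ is continuous in $p$. By Proposition 1, LP is therefore still exact at $c^{\rm LP}$. Apply Theorem 2 there. ∎

The order $c^{\rm LP}=c^{\rm SDP}<c^{\rm IP}$ is excluded, so at most three cases remain:

1. $c^{\rm LP}=c^{\rm SDP}=c^{\rm IP}$;
2. $c^{\rm LP}<c^{\rm SDP}=c^{\rm IP}$;
3. $c^{\rm LP}<c^{\rm SDP}<c^{\rm IP}$.

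Poisson degrees give the first case. Indeed, for $c<e$ the equation $t=g(1-g(1-t))$ has only the solution $X$ [2], so $F(X)=\max F$. The next section realizes the third case.

## 6. Examples: failure of LP and SDP

### 6.1. Scale-free networks

Theorem 2 needs only a finite mean, so it covers the power-law ensembles of [1]. For exponent $2.56$, the numerical solution of the cavity equations there gives $c^{\rm LP}\simeq7.07$ and $c^{\rm IP}\simeq7.133$. If this numerical evaluation is granted, Corollary 1 shows that SDP remains exact on an interval beyond the LP threshold.

The analysis in [1] also suggested that LP fails inside the stable phase only when $p_1=0$. This restriction does not hold. The conditions $\Lambda<1$ and $F(X)<\max F$ are open in $p$. The ensembles below satisfy both, and continue to do so when a small fraction of leaves is added.

### 6.2. Random graphs with two degrees

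Let $D=D(d)$ be integers with
$$\frac{\ln D}{\ln d}\to\infty,\qquad\frac{\ln D}{\sqrt d}\to0\qquad(d\to\infty).$$
Consider the distribution $p_d=q$, $p_D=1-q$. We call the vertices of degree $D$ *hubs*. The average degree increases as $q$ decreases.

**Theorem 3.** *Fix $\delta\in(0,1/4)$. For all sufficiently large $d$ and all $q\in[\delta/\sqrt d,\,1-\delta]$:*

*(i) the distribution is stable, and $|a(p)-q|\le\delta q$;*

*(ii) LP is exact if $q\ge1/2+\delta$, and is not exact if $q\le1/2-\delta$;*

*(iii) SDP is exact if $q\ge(1+\delta)/\sqrt d$, and is not exact if $q\le(1-\delta)/\sqrt d$.*

Here $d$ is fixed while $N\to\infty$, so exactness still means an error of $o(N)$. At $q=2/\sqrt d$, for instance, SDP finds the true cover ratio, which is close to 1. The LP cover ratio is at most $1/2$.

*Proof.* Call a quantity *negligible* if it decays faster than every power of $1/d$, uniformly in $q$. In this proof $o(1)$ refers to $d\to\infty$, and $o(N)$ to $N\to\infty$.

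**(i)** Put $b=qd/c$ and $\mu=bD$. Then $b$ is negligible, and
$$\mu=(1+o(1))\frac{qd}{1-q}\ge\frac{\delta\sqrt d}2,\qquad g(t)=bt^{d-1}+(1-b)t^{D-1}.$$
For $b/2\le t\le2b$ we have $g(1-t)=(1+o(1))b$. Hence $X=(1+o(1))b$. It follows that $\Lambda\le bd+De^{-\mu/3}$ is negligible, and we may work in $G_N^*$.

Call a vertex of degree $d$ *ordinary* if it lies in $I$. Call a hub *ordinary* if it has between $(1-\delta/4)\mu$ and $D/2$ marks. A vertex of degree $d$ has a mark with probability at most $dX$, and Chernoff bounds apply to the hubs. The vertices that are not ordinary therefore have total degree at most $\nu N$, where $\nu>0$ is negligible. In particular $a(p)-q$ is negligible, which proves (i).

Lemma 3 applies with $B=2d^{10}$. Its constant satisfies $\kappa\ge d^{-O(1)}$, so $\nu/\kappa$ is negligible.

**(ii)** Since $\alpha^{\rm LP}\ge N/2$, LP is not exact for $q\le1/2-\delta$.

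If $q\ge1/2+\delta$, ordinary hubs have at least $(1+\delta)d$ marks. Counting the edges from $U\subset O$ to $I$ gives
$$(1+\delta)d\,(|U|-\nu N)\le d\,|\Gamma(U)|+\nu N.$$
Thus $\sigma(U)\ge0$ when $|U|>\kappa N$. Lemma 3 covers the smaller sets. By the deficiency form of Hall's theorem, all but $o(N)$ vertices of $O$ can be matched into $I$. Together with the perfect matching of $M$, this gives $\alpha^{\rm LP}\le|I|+|M|/2+o(N)$.

**(iii), failure.** Let $q\le(1-\delta)/\sqrt d$, and take $J$ from (8). Its total degree is at most $(1+o(1))qdN$, and every vertex of $O$ has a neighbour in $J$. By the Cauchy–Schwarz inequality,
$$\sum_{v\in O}\frac1{m_v}\ge\frac{|O|^2}{\sum_{v\in O}m_v}\ge(1-o(1))\frac N{qd}\ge(1+\delta)|J|.$$
Only $o(N)$ edges lie in triangles. Lemma 1, with a small fixed $s$, shows that $\vartheta$ exceeds $a(p)N$ by a positive multiple of $N$.

**(iii), exactness.** Let $q\ge(1+\delta)/\sqrt d$. Put $h=\lceil(1+\delta/2)\sqrt d\,\rceil$ and $D'=\lfloor D/2\rfloor$. Each ordinary hub has at least $h$ marked and at least $D'$ unmarked half-edges. We use a spectral estimate on most of the graph and a matching on the rest. The removal of a small irregular part is in the spirit of [23].

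*Two regular auxiliary graphs.* Divide three classes of half-edges into groups.

- Class $(1,0)$ is divided into groups of size $d$. Each ordinary vertex of $I$ supplies one group.
- Class $(0,1)$ is divided into groups of size $h$. Each ordinary hub supplies one designated group.
- Class $(0,0)$ is divided into groups of size $D'$. Each ordinary hub supplies one designated group.

The remaining half-edges are grouped arbitrarily. The $o(N)$ added vertices in the definition of $G_N^*$ can be chosen to ensure divisibility.

With the groups as vertices, we obtain a $(d,h)$-biregular configuration model and an independent $D'$-regular one. With probability bounded away from zero as $N\to\infty$, both are simple, and they are then uniformly distributed.

For such simple graphs, the following hold w.h.p. The second singular value of the biadjacency matrix $R$ of the first graph is at most $\sqrt{d-1}+\sqrt{h-1}+1$ [19]. All nontrivial eigenvalues of the adjacency matrix $P$ of the second have modulus at most $3\sqrt{D'}$ [18]. By the concentration in Lemma 2, it suffices to bound $\vartheta$ on this event.

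*The irregular part.* Start with the set $U$ of vertices of $O$ that are not ordinary, or that have a neighbour in $I$ that is not ordinary. Then $|U|\le\nu N$. Keep a maximum matching of $U$ into $I$, and let $T$ be its set of endpoints in $I$.

While some $v\in O\setminus U$ has at least six designated edges into $T$, add $v$ to $U$ and augment the matching if possible. The set $T$ only grows, and $|T|\le|U|$.

If this lasted $s=\lceil\nu N\rceil$ steps, then $s$ ordinary hubs would each send six designated edges into a common set of $2s$ vertices of degree $d$. The graph $\mathcal B$ has at least $N$ edges, so this has probability at most
$$\binom{2N}s\binom{2N}{2s}h^{6s}\Big(\frac{2sd}N\Big)^{6s}\le\big(d^{O(1)}\nu^3\big)^s\to0.$$
The final set therefore has $|U|\le\kappa N$. By Lemma 3 and Hall's theorem, all but $o(N)$ of its vertices are matched. By (3),
$$\sum_{v\in U}w_v\le\sum_{u\in T}w_u+o(N).\tag{11}$$

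*The regular part.* Put
$$W=\sum_{v\in O\setminus U}w_v,\qquad W'=\sum_{u\in I\setminus T}w_u,\qquad\mathbf s=\sum_{v\in O\setminus U}\mathbf z_v.$$
In either auxiliary graph, let $\mathbf z$ be the vector-valued function equal to $\mathbf z_v$ on the designated group of each $v\in O\setminus U$, and zero elsewhere.

Adjacent hubs have orthogonal vectors, and the second graph has at most $3N$ vertices. Therefore
$$0=\langle\mathbf z,P\mathbf z\rangle\ge\frac{D'|\mathbf s|^2}{3N}-3\sqrt{D'}\,W,$$
which gives $|\mathbf s|^2\le9NW/\sqrt{D'}$.

The first graph has at least $\delta N/2$ groups of size $h$, and the top singular value of $R$ is $\sqrt{dh}$. Hence
$$\|R\mathbf z\|^2\le(\sqrt d+\sqrt h+1)^2\,W+\frac{2dh\,|\mathbf s|^2}{\delta N}\le(1+o(1))\,dW.$$

Every $v\in O\setminus U$ has at least $h-5$ designated edges to ordinary vertices of $I\setminus T$. Summing (3) over these edges gives
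$$(h-5)\,W\le\sqrt{W'}\,\|R\mathbf z\|\le(1+o(1))\sqrt{dWW'}.$$
Since $h\ge(1+\delta/2)\sqrt d$, we obtain $W\le W'$ for large $d$. With (11) and (4), this gives $\vartheta\le a(p)N+o(N)$. ∎

## 7. Summary and discussion

We have compared SDP with LP and BP for min-VC in the strictly stable RS phase, for degree distributions of finite mean. SDP remains exact beyond every LP threshold that lies inside this phase. It can also fail inside the phase, so replica symmetry does not guarantee that the theta function certifies the optimum.

The proofs identify what each method needs, in terms of the partition produced by BP. Stability gives Hall's condition from $O$ to $I$, up to $o(N)$, for small sets. LP needs this condition for all sets. SDP can withstand its violation by large sets, because those sets span edges. In the two-degree ensemble, LP needs a typical hub to have more than about $d$ neighbours in $I$, whereas SDP needs only about $\sqrt d$.

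Several questions remain open. We have no closed formula for $c^{\rm SDP}$ for a general degree distribution, and the neighbourhood in Theorem 2 is not explicit. We have not shown that the second case of Section 5.3 occurs. Our results also say nothing about SDP when $\Lambda\ge1$. Finally, it would be interesting to know whether any polynomial-time method can certify the optimum throughout the stable phase.

## Appendix. Comparison with the planted ensemble

We use two standard facts about uniform perfect matchings and uniform bijections.

**(F1)** If two ground sets differ in $t$ elements, the uniform matchings or bijections on them can be coupled to differ in $O(t)$ pairs. Indeed, deleting two specified elements and joining their former partners preserves uniformity. For a bijection, one element is taken from each side.

**(F2)** A function of $O(N)$ pairs that changes by $O(1)$ under a switching of two pairs deviates from its mean by $\varepsilon N$ with probability at most $2e^{-\Omega(\varepsilon^2N)}$. This is Azuma's inequality for the exposure of the pairs [24].

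*Proof of Lemma 2.* The assertion about $G_N^*$ follows from (F2). For $G_N$, we show that an approximate BP fixed point exists, and that the expected number of such points has an arbitrarily small exponential growth rate.

Let $n_{kj}$ count the vertices of type $(k,j)$ in a marking. Call the marking *$\delta$-typical* if
$$\sum_{k,j}(k+1)\,|n_{kj}-N\pi_{kj}|\le\delta N.$$

*Existence.* Start from independent Bernoulli($X$) marks, and iterate BP $t$ times. On the limiting tree, the incoming bits at a vertex remain independent Bernoulli($X$) variables, because $X=g(1-X)$. For fixed $t$ and $\delta$, the marking is therefore $\delta$-typical w.h.p.

We compare consecutive times by a two-copy recursion, as in [25]. Let $u_t$ be the probability that a bit is 0 at time $t$ and 1 at time $t+1$. The opposite change has the same probability. An outgoing bit is 1 at both times exactly when all its inputs are 0 at both times. By convexity of $g$,
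$$u_{t+1}=g(1-X)-g(1-X-u_t)\le\Lambda u_t.$$
Thus $u_t\to0$. For every $\delta>0$, w.h.p. $G_N$ has a $\delta$-typical marking in which at most $\delta N$ half-edges belong to inconsistent edges.

*Counting.* Fix a $\delta$-typical marking $b$ and a set $S$ of at most $\delta N$ half-edges. Let $\mathcal E(b,S)$ be the event that $S$ is matched within itself and all other edges are consistent.

Let $L$ be the total number of half-edges, and let $L_{00},L_{01},L_{10},L_{11}$ be the class sizes outside $S$. If the event is nonempty, then $L_{01}=L_{10}$, and Stirling's formula gives
$$\mathbb P(\mathcal E(b,S))=\frac{L_{01}!\,(L_{00}-1)!!\,(L_{11}-1)!!\,(|S|-1)!!}{(L-1)!!}=\exp\big(-cH(X)N+o_\delta(1)N\big).$$
Here we used that the class proportions are close to those of two independent Bernoulli($X$) bits.

A $\delta$-typical marking has $(cX+O(\delta))N$ marks. There are therefore at most $\exp(cH(X)N+o_\delta(1)N)$ pairs $(b,S)$, and
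$$\sum_{b,S}\mathbb P(\mathcal E(b,S))\le e^{o_\delta(1)N}.\tag{12}$$

*Transfer.* Conditionally on $\mathcal E(b,S)$, the half-edges outside $S$ are joined by a uniform bijection and two uniform matchings, all independent, exactly as in the planted graph. By (F1), the conditional mean of $f$ is $\mathbb Ef(G_N^*)+O(\delta N)$.

Fix $\varepsilon>0$. By (F2), there is $c_\varepsilon>0$ such that for all small $\delta$ and large $N$,
$$\mathbb P\big(|f(G_N)-\mathbb Ef(G_N^*)|>\varepsilon N\ \big|\ \mathcal E(b,S)\big)\le e^{-c_\varepsilon N}.$$
Choose $\delta$ so that the right side of (12) is at most $e^{c_\varepsilon N/2}$, and sum over $(b,S)$. Since some $\mathcal E(b,S)$ occurs w.h.p., the lemma follows. ∎
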